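# On the Least Thruster Tilt Range Ensuring Flight Equilibria in Translational Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** For some aerodynamic laws and thrust directions, there are reference velocities at which no orientation of an aircraft balances the forces acting on it. This paper asks whether a better mounting of the thruster always removes the obstruction, and how far the thruster must be able to tilt. We consider the force balance at each instant, with unbounded thrust intensity and any continuous steady aerodynamic law that is quadratic in the airspeed. The mounting is chosen once for the law and must serve all reference velocities. A reversible thruster never needs to tilt. For a forward-only thruster tilting about one axis, the least range that suffices for all laws is exactly 180° in longitudinal flight and exactly 90° in three-dimensional flight. For axisymmetric laws in three dimensions, a fixed forward-only thruster suffices, although it may have to be almost perpendicular to the axis.

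## I. Introduction

Convertible flying robots hover, cruise and dive with one airframe. Their designers must decide where to point the thruster, whether to make it reversible, and how far it should tilt. These choices determine which trajectories are compatible with Newton's law,

$$m\dot v = mg+F_a+RT,\qquad T\in C. \tag{1}$$

Here $m$, $v$ and $R$ are the mass, velocity and orientation of the vehicle, $g$ is gravity, and $F_a$ is the aerodynamic force. The set $C$ contains the available thrust vectors in body coordinates. Since $F_a$ depends on $R$, Eq. (1) may have no solution $(R,T)$ along a given reference velocity.

Pucci [1], [2] studied this problem in a vertical plane and proved that every reference velocity has an equilibrium orientation in three cases:

- the shape is symmetric and a reversible thrust acts along its axis;
- the shape is symmetric, satisfies a stall-type condition, and has a reversible thrust in any direction;
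- the shape is bisymmetric, in which case a forward-only thrust suffices.

He also gave a passive aerodynamic law for which equilibria can fail to exist. In three dimensions, explicit equilibria are known for special families of laws [3], [4]. With general coefficients, the coordinated-flight inversions of [5], [6] lead to an implicit equation for the angle of attack, with the thrust direction given. Minimal sets of forward-only thrusters have been studied for omnidirectional vehicles [7], which must hold every orientation. Here one suitable orientation is enough.

In the counterexample of [1], the thruster is perpendicular to the axis of symmetry, and turning it by a right angle restores the equilibria. This suggests a question that, to our knowledge, has not been raised. *Can every shape be given equilibria along all reference velocities by mounting the thruster well? If not, how much tilt must be added?*

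We show that mounting alone suffices for a reversible thruster, with no symmetry or stall assumption. We also characterize the suitable axes, which replaces the conditions of [1] for reversible thrust by a necessary and sufficient one. For a forward-only thruster, mounting alone does not suffice. The least one-axis tilt range that works for all laws of a class is as follows.

| Flight mode | All continuous laws | Symmetric (in space, axisymmetric) laws |
|---|---|---|
| Longitudinal | 180° | 180° |
| Coordinated, upright or inverted | 90° | 0° |
| Spatial | 90° | 0° |

As in [1], the results concern the force balance at each instant, without moment balance or bounds on the thrust intensity.

Sections II and III set up the model and the problem. Section IV states the results, and Section V discusses their scope. All proofs are in the Appendix.

## II. Background

### A. Notation

- The dimension is $d\in\{2,3\}$. The unit sphere of $\mathbb R^d$ is $\mathbb S^{d-1}$, the canonical basis is $e_1,\dots,e_d$, and $\mathbb R_+=[0,\infty)$.
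- We identify $\mathbb R^2$ with $\mathbb C$, so that $x\cdot y=\operatorname{Re}(\bar xy)$.
- A *sector of opening* $\varphi\in[0,\pi]$ is a closed planar angular region of angle $\varphi$ with vertex at the origin. Opening $0$ gives a ray, and opening $\pi$ a half-plane.

### B. Aerodynamic forces

Let $v_a$ be the velocity relative to the wind. At fixed Reynolds and Mach numbers, a steady aerodynamic force has the form

$$F_a=-k_a|v_a|^2R\,P(u),\qquad u=R^\top v_a/|v_a|, \tag{2}$$

with $k_a>0$ constant, and $F_a=0$ when $v_a=0$. An *aerodynamic law* is any continuous map $P:\mathbb S^{d-1}\to\mathbb R^d$. We assume that it is unaffected by the thruster and its mounting.

The drag coefficient is $c_D(u)=P(u)\cdot u$, and the law is *passive* if $c_D>0$. A unit vector $u$ is a *zero-lift direction* if $P(u)=c_D(u)u$. For $d=2$, the angle of attack $\alpha$ and the coefficients of [1] are recovered from

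$$u=\mathrm e^{-i\alpha},\qquad P(u)=\big(c_D(\alpha)-ic_L(\alpha)\big)u. \tag{3}$$

A planar law is *symmetric* if $P(\bar u)=\overline{P(u)}$, that is, if $c_D$ is even and $c_L$ is odd. A spatial law is *axisymmetric* if $P(Qu)=QP(u)$ for every $Q\in O(3)$ fixing $e_1$, as for a body of revolution.

### C. Flight modes

We distinguish three modes.

1. *Longitudinal flight:* $d=2$ and $R\in SO(2)$. This is the setting of [1].
2. *Coordinated flight:* $d=2$ and $R\in O(2)$. This describes a three-dimensional aircraft whose air velocity and thrust lie in its mirror plane. The aircraft banks to bring that plane onto the plane of the forces, and it may do so upright or inverted.
3. *Spatial flight:* $d=3$ and $R\in SO(3)$.

## III. Problem statement

A *thrust cone* is a closed set $C\subset\mathbb R^d$ that contains a nonzero vector and satisfies $\mathbb R_+C=C$. A ray models a fixed forward-only thruster, and a line models a reversible one. A sector models a forward-only thruster tilting about one axis. If its opening is below $\pi$, it also models two fixed forward-only thrusters used together.

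Fix a differentiable reference velocity $v_r$ and a time instant. If $v_a=0$, Eq. (1) is solved by pointing a ray of $C$ along $\dot v_r-g$. Otherwise, as in [6], we resolve the forces along and across the air velocity. Let $a$ and $b$ be these two components of

$$\frac{m(g-\dot v_r)}{k_a|v_a|^2}.$$

We call $(a,b)$ the *maneuver*. In body coordinates, Eq. (1) becomes $T=k_a|v_a|^2\tau$, where

$$\tau=P(u)-au-bn \tag{4}$$

and $(u,n)$ is an orthonormal pair depending on $R$. In coordinated and spatial flight we take $b\ge0$, and all orthonormal pairs are admissible. In longitudinal flight $b$ has a sign, $u$ is free, and $n=iu$. With $z=a+ib$, Eq. (4) then reads

$$\tau_z(u)=P(u)-zu. \tag{5}$$

Every maneuver occurs. The maneuver $(0,0)$ is free fall. Any other is a steady straight flight in still air, with $k_a|v_r|^2=m|g|/\sqrt{a^2+b^2}$ and a suitable path angle. This flight is a descent when $a>0$.

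**Definition 1.** A maneuver *has an equilibrium* for $C$ if $\tau\in C$ for some admissible $(u,n)$. The cone $C$ *trims* $P$ if every maneuver has an equilibrium. It is *mountable* on $P$ if $QC$ trims $P$ for some $Q\in SO(d)$. It is *universal* if it is mountable on every law.

Thus $C$ trims $P$ exactly when every reference velocity has an equilibrium orientation at every instant. The mounting $Q$ may depend on $P$, but not on the maneuver. The problem is to decide which thrust cones are universal.

## IV. Existence of suitable mountings

The first lemma locates the maneuvers that can cause difficulty.

**Lemma 1.** *Let $P$ be a law and $\xi$ a unit vector.*

*i) In coordinated or spatial flight, if $(a,0)$ has an equilibrium for the line $\mathbb R\xi$, then so does $(a,b)$ for every $b\geq0$.*

*ii) In all three modes, every maneuver with $a<\min c_D$ or $a>\max c_D$ has an equilibrium for the ray $\mathbb R_+\xi$.*

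For a passive law, steady level flights and climbs in still air therefore have equilibria whatever the mounting.

### A. Reversible thrust

For a planar law, define

$$\mathcal K=\Big\{\int P\,d\mu\ :\ \mu\text{ is a probability measure on }\mathbb S^1,\ \int u\,d\mu=0\Big\}.$$

This set is compact and convex. It contains the mean $P_0$ of $P$ under the uniform measure.

**Theorem 1.** *A line is universal in all three modes. More precisely:*

*i) In longitudinal flight, $\mathbb R\xi$ trims $P$ if and only if it meets $\mathcal K$. In particular, any line through the origin that contains $P_0$ trims $P$.*

*ii) In coordinated or spatial flight, $\mathbb R\xi$ trims $P$ if and only if all maneuvers $(a,0)$ have an equilibrium. This holds whenever $\xi$ is a zero-lift direction, and every spatial law has such a direction.*

Item i) explains the existence results of [1] for reversible thrust. For a symmetric law, $\mathcal K$ is convex and symmetric about the real axis, so it meets that axis. The counterexample of [1] is $P(u)=(c_0+1)u-1$. There $\mathcal K=\{-1\}$, and exactly one axis works.

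All axes work if and only if $0\in\mathcal K$. For a symmetric law, equal weights at $\alpha=0,\pi$ give the point $(c_D(0)-c_D(\pi))/2$ of $\mathcal K$. For $\alpha_s\in(0,\pi/2)$, weights proportional to $\frac12,\frac12,\cos\alpha_s$ at $\alpha_s,-\alpha_s,\pi$ give the point

$$\frac{(c_D(\alpha_s)-c_D(\pi))\cos\alpha_s-c_L(\alpha_s)\sin\alpha_s}{1+\cos\alpha_s}.$$

The hypotheses of [1, Theorem 2] make the first number negative and the second nonnegative. They are thus one way of certifying that $0\in\mathcal K$.

### B. Forward-only thrust in longitudinal flight

Reversing a propeller has its own dynamic limits [8], so one may hope to replace reversal by a modest tilt. In a vertical plane this is not possible for all laws.

**Theorem 2.** *In longitudinal flight, a thrust cone is universal if and only if it is not contained in a sector of opening less than $\pi$. More precisely:*

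*i) A thrust cone that lies in no such sector, and contains $P_0$, trims $P$.*

*ii) Let $\varphi<\pi$. There is an integer $N\ge1$ such that, for all sufficiently small $\varepsilon>0$, no sector of opening $\varphi$ is mountable on the passive symmetric law*

$$\begin{aligned}c_D(\alpha)&=1+2\sin^2\alpha+\varepsilon\cos((2N-1)\alpha),\\ c_L(\alpha)&=\sin2\alpha+\varepsilon\sin((2N-1)\alpha).\end{aligned} \tag{6}$$

At $\varepsilon=0$, the law (6) belongs to the bisymmetric family of [3, Proposition 2], and every ray trims it by [1, Theorem 1]. That guarantee is therefore not robust. An arbitrarily small fore–aft asymmetry can destroy it, even if the thruster is remounted and allowed to tilt through 179°.

### C. Forward-only thrust in coordinated and spatial flight

Allowing the vehicle to roll halves the required range. Let $u^*$ maximize $c_D$, and write

$$P(u^*)=c^*u^*+\ell w,\qquad \ell\ge0,\quad |w|=1,\quad w\cdot u^*=0. \tag{7}$$

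If $\ell=0$, any unit vector $w$ orthogonal to $u^*$ may be used.

**Theorem 3.** *In coordinated flight and in spatial flight, a sector is universal if and only if its opening is at least $\pi/2$. More precisely:*

*i) The sector $\mathbb R_+u^*+\mathbb R_+w$ trims $P$.*

*ii) For every $\varphi<\pi/2$, there is a passive real-analytic law on which no sector of opening $\varphi$ is mountable.*

Two perpendicular forward-only thrusters can thus be fitted to any law, while no fixed acute angle between them suffices for all laws. The mounting is read from a single attitude, that of maximum drag. For a wing whose drag peaks broadside with no lift, the sector can run from a normal of the wing to the chord, as on a tilt-rotor.

Item ii) rests on the following construction. Given $\eta\in(0,1]$, set $\varepsilon=\eta/30$. For $J\subset\{1,\dots,d\}$ and $M=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_j\in\{1,2,3\}$, define

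$$P(u)=Mu+\varepsilon^3\sum_{j\in J}E_j(u)e_j,\qquad E_j(u)=\frac{\varepsilon^4-49(1-u_j^2)}{\varepsilon^4+49(1-u_j^2)}. \tag{8}$$

**Lemma 2.** *The law (8) is passive and real-analytic. Let $j\in J$, and assume $\lambda_j\neq\lambda_l$ for all $l\ne j$. Then, for every orthonormal pair $(u,n)$, the $j$th component of (4) satisfies*

$$-\tau_j<\eta|\tau|\ \text{ at the maneuver }(\lambda_j,0),\qquad \tau_j<\eta|\tau|\ \text{ at the maneuver }(\lambda_j,\varepsilon^2).$$

So two nearby descents each exclude almost a half-space of thrust vectors, and the two half-spaces are opposite. When this happens for every $j$, a sector that trims $P$ must nearly reach every coordinate hyperplane. This forces an almost right angle.

The same construction gives bounds for two-axis gimbals.

**Corollary 1.** *In spatial flight, a solid circular cone of half-angle $\gamma$ is universal if $\gamma\ge45^\circ$. It is not universal if $\gamma<\arcsin(1/\sqrt3)\approx35.26^\circ$.*

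### D. Symmetric shapes

By Theorem 2, symmetry does not reduce the range needed in longitudinal flight. Once the vehicle may roll, symmetry removes the need to tilt.

**Theorem 4.** *Consider symmetric laws in coordinated flight, or axisymmetric laws in spatial flight.*

*i) Every such law is trimmed by some ray $\mathbb R_+\xi$, with $|\xi|=1$.*

*ii) For every $\eta\in(0,1]$, there is a passive real-analytic law of this kind for which every such ray satisfies $|\xi\cdot e_1|<\eta$.*

The usual mounting along the axis always works for a reversible thruster, by Theorem 1. For a forward-only thruster, both axial directions may fail, but some other direction then succeeds.

**Remark.** Each counterexample above uses finitely many maneuvers and strict inequalities on a compact set of orientations. It therefore persists under all sufficiently small uniform perturbations of the law.

## V. Conclusions

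When the mounting may depend on the aerodynamic law, force equilibria along all reference velocities require neither symmetry nor stall. One fixed reversible thruster is enough. So is a forward-only thruster tilting through 180° in a vertical plane, or through 90° when the vehicle may roll. Neither angle can be reduced for the class of all laws.

The results do not provide a moment balance or an orientation that is continuous in time. Stall can force that orientation to jump [2]. The counterexamples are force laws, like the one in [1], and we have not constructed bodies that generate them. The least universal half-angle of a two-axis gimbal remains open within the bounds of Corollary 1.

## Appendix

We use three classical facts.

- A continuous map $\mathbb S^{d-1}\to\mathbb R^d\setminus\{0\}$ of nonzero degree meets every ray, and the degree is invariant under homotopy [9, §2.2].
- Every continuous tangent vector field on $\mathbb S^2$ has a zero (the hairy ball theorem) [9, §2.2].
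- A compact convex set and a disjoint closed convex set are strictly separated by a linear functional [10, §11].

### Proof of Lemma 1

*Item i).* Fix $a$ and define

$$\Lambda=\{(u,s)\in\mathbb S^{d-1}\times\mathbb R:\ s\,\xi\cdot u=c_D(u)-a\},\qquad W(u,s)=P(u)-au-s\xi.$$

On $\Lambda$, the vector $W$ is orthogonal to $u$. If $|W|=b>0$ at a point of $\Lambda$, then $n=W/b$ gives $\tau=s\xi$ at the maneuver $(a,b)$.

By assumption, $W(u_0,s_0)=0$ for some $(u_0,s_0)$, and this point lies in $\Lambda$. Moreover, $|W|\ge|s|-\max|P|-|a|$. It therefore suffices to find a connected subset of $\Lambda$ that contains $(u_0,s_0)$ and on which $s$ is unbounded, since $|W|$ then takes every nonnegative value.

If $\xi\cdot u_0=0$, take $\{u_0\}\times\mathbb R$. Otherwise, choose a great-circle arc $u(r)$, $r\in[0,1]$, with $u(0)=u_0$, along which $\xi\cdot u(r)$ vanishes only at $r=1$. Set

$$s(r)=\frac{c_D(u(r))-a}{\xi\cdot u(r)},\qquad 0\le r<1. \tag{9}$$

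The curve $(u(r),s(r))$ lies in $\Lambda$ and starts at $(u_0,s_0)$. If $s(r)$ is unbounded, this curve is the required set. If $s(r)$ is bounded, then $c_D(u(1))=a$. The line $\{u(1)\}\times\mathbb R$ then lies in $\Lambda$ and contains a limit point of the curve. Its union with the curve is connected and is the required set.

*Item ii).* Let $\sigma\in\{-1,1\}$ be the constant sign of $c_D-a$. In longitudinal flight, $\tau_z(u)\cdot\sigma u>0$ for all $u$. The straight homotopy from $\tau_z$ to $u\mapsto\sigma u$ avoids the origin. Hence $\tau_z$ has nonzero degree and meets $\mathbb R_+\xi$.

In the other modes, the same argument applied to $P(u)-au$ gives $W(u_0,s_0)=0$ with $s_0>0$. Then $\sigma\,\xi\cdot u_0>0$. The function (9) is therefore positive and tends to $+\infty$. Along this curve $|W|$ takes every value $b\ge0$, with $s>0$. ∎

### Proof of Theorem 1

*Item i).* Put $\nu=i\xi$. The maneuver $z$ has an equilibrium for $\mathbb R\xi$ if and only if $f_z(u)=\nu\cdot\tau_z(u)$ has a zero.

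Suppose that $\int u\,d\mu=0$ and $\int P\,d\mu\in\mathbb R\xi$. Then $\int f_z\,d\mu=0$ for every $z$. A continuous function on the circle with zero average has a zero, so the line trims $P$.

For the converse, let $H\subset\mathbb R^4$ be the convex hull of the graph of $P$. It is compact, and its points are the barycenters of probability measures on the graph. Thus $\mathcal K=\{y:(0,y)\in H\}$.

If $\mathbb R\xi$ misses $\mathcal K$, then the line $\{0\}\times\mathbb R\xi$ misses $H$. A strictly separating functional is bounded on one side along this line, so it vanishes there. Hence there are $q\in\mathbb R^2$ and $c\in\mathbb R$ such that

$$q\cdot u+c\,\nu\cdot P(u)\ne0\qquad\text{for all }u\in\mathbb S^1.$$

Since $q\cdot u$ vanishes somewhere, $c\ne0$, and we may rescale so that $c=1$. Choose $z$ with $\nu\bar z=-q$. The identity $\nu\cdot(zu)=(\nu\bar z)\cdot u$ gives $f_z(u)=\nu\cdot P(u)+q\cdot u$, which has no zero.

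*Item ii).* The equivalence follows from Lemma 1 i). If $\xi$ is a zero-lift direction, then $u=\xi$ gives $\tau=(c_D(\xi)-a)\xi$ at the maneuver $(a,0)$. For $d=3$, the tangent field $P(u)-c_D(u)u$ has a zero, which is a zero-lift direction.

The two items give universality in longitudinal and spatial flight. A longitudinal equilibrium is also a coordinated one, which gives the remaining case. ∎

### Proof of Theorem 2

*Item i).* Each component of $\mathbb C\setminus C$ is an open angular region. Its angle is at most $\pi$, since otherwise $C$ would lie in a sector of opening less than $\pi$. Each component is therefore convex.

Suppose that the curve $\tau_z$ misses $C$. Being connected, it lies in one component, and so does its mean. By (5) this mean is $P_0$, which belongs to $C$. This is a contradiction.

*Item ii).* Choose $N$ so that

$$\beta=\frac\varphi2+\frac{\pi}{2N+1}<\frac\pi2.$$

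Put $\eta=\cos\beta$ and $h=\sin(\pi/(4N))$, and take $0<\varepsilon<\eta h$. The law (6) is symmetric, and $c_D\ge1-\varepsilon>0$. By (3), it equals

$$P(u)=2u-\bar u+\varepsilon u^{2N}.$$

At $z=1$ and $u=\mathrm e^{i\psi}$, the required thrust is

$$\Gamma(u):=P(u)-u=2i\sin\psi+\varepsilon\mathrm e^{2Ni\psi}.$$

If $|\sin\psi|<h$, then $\psi$ is at distance less than $\pi/(4N)$ from a multiple of $\pi$. In that case $\operatorname{Re}\Gamma=\varepsilon\cos(2N\psi)>0$. Otherwise $|\Gamma|\ge2h-\varepsilon>h$, so $|\operatorname{Re}\Gamma|\le\varepsilon<\eta|\Gamma|$. In both cases $\Gamma$ avoids

$$S=\{x:-\operatorname{Re}x\ge\eta|x|\},$$

which is the sector of opening $2\beta$ with bisector $-1$.

Now let $\omega^{2N+1}=1$ and $z=2-\bar\omega^2$. Then

$$\tau_z(\omega u)=\bar\omega\,(u-\bar u+\varepsilon u^{2N})=\bar\omega\,\Gamma(u),$$

so this maneuver has no equilibrium for $\bar\omega S$. The bisector of any sector of opening $\varphi$ is within $\pi/(2N+1)$ of one of the directions $-\bar\omega$. That sector lies in $\bar\omega S$ and therefore does not trim $P$.

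Every thrust cone can be rotated so as to contain $P_0$. The two items thus give the stated equivalence. ∎

### Proof of Lemma 2

The denominators in (8) are positive on the sphere, so $P$ is real-analytic. Since $|E_l|\le1$, we have $c_D\ge1-\sqrt3\,\varepsilon^3>0$.

Let a prime denote orthogonal projection onto $e_j^\perp$, and put $\rho=|u'|=\sqrt{1-u_j^2}$. Orthonormality gives $u_j^2+n_j^2\le1$, hence $|n_j|\le\rho$. At the maneuver $(\lambda_j,b)$,

$$\tau_j=\varepsilon^3E_j-bn_j,\qquad \tau'=(M-\lambda_jI)u'-bn'+y,$$

where

$$\rho\le|(M-\lambda_jI)u'|\le2\rho,\qquad |y|\le2\varepsilon^3\le\varepsilon^2/15.$$

*The maneuver with $b=0$.* If $\rho<\varepsilon^2/7$, then $E_j>0$, so $\tau_j>0$. Otherwise

$$|\tau|\ge\varepsilon^2/7-\varepsilon^2/15>\varepsilon^2/14,$$

and so $|\tau_j|\le\varepsilon^3<14\varepsilon|\tau|<\eta|\tau|$. In both cases $-\tau_j<\eta|\tau|$.

*The maneuver with $b=\varepsilon^2$.* There are three cases.

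1. Suppose $\rho\le\varepsilon^2/4$. Then $|n'|\ge\sqrt{1-\rho^2}\ge9/10$, so
$$|\tau|\ge\Big(\frac9{10}-\frac12-\frac1{15}\Big)\varepsilon^2=\frac{\varepsilon^2}3.$$
Hence $\tau_j\le\varepsilon^3+\varepsilon^4/4\le6\varepsilon|\tau|<\eta|\tau|$.

2. Suppose $\varepsilon^2/4\le\rho\le2\varepsilon^2$. Since $E_j$ decreases with $\rho$, we have $E_j\le-33/65<-1/2$. Hence $\tau_j\le-\varepsilon^3/2+2\varepsilon^4<0$.

3. Suppose $\rho\ge2\varepsilon^2$. Then $|\tau|\ge\rho-\frac{16}{15}\varepsilon^2\ge\rho/3$. Since $E_j<0$, we get $\tau_j\le\varepsilon^2\rho\le3\varepsilon^2|\tau|<\eta|\tau|$. ∎

### Proof of Theorem 3

*Item i).* If $a\le c^*$, choose $(u,n)=(u^*,-w)$. By (4) and (7),

$$\tau=(c^*-a)u^*+(\ell+b)w,$$

which lies in the sector because $b\ge0$. If $a>c^*=\max c_D$, Lemma 1 ii) gives an equilibrium for the edge $\mathbb R_+u^*$. Any sector of opening at least $\pi/2$ can be rotated to contain this sector, and is therefore universal.

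*Item ii).* Take the law (8) with $\eta=(\cos\varphi)/d$, $\lambda_j=j$ and $J=\{1,\dots,d\}$. Suppose that a sector of opening $\varphi$, with unit edge vectors $p$ and $q$, trims it.

Fix $j$ and $\sigma\in\{-1,1\}$. If both $\sigma p_j\ge\eta$ and $\sigma q_j\ge\eta$, then every vector $x=sp+rq$ with $s,r\ge0$ satisfies

$$\sigma x_j\ge\eta(s+r)\ge\eta|x|.$$

One of the two maneuvers of Lemma 2 would then have no equilibrium. So whenever $p_j$ and $q_j$ have the same sign, one of them has modulus less than $\eta$. It follows that $p_jq_j<\eta$ for every $j$. Summing over $j$ gives

$$\cos\varphi=p\cdot q<d\eta=\cos\varphi,$$

a contradiction. ∎

### Proof of Corollary 1

A solid circular cone of half-angle at least $\pi/4$ contains a sector of opening $\pi/2$, so Theorem 3 applies.

Now let $\gamma<\gamma_0=\arcsin(1/\sqrt3)$. Take the law (8) with $\eta=\sin(\gamma_0-\gamma)$, $\lambda_j=j$ and $J=\{1,2,3\}$. For any mounting, the unit axis $\xi$ of the cone satisfies $\sigma\xi_j\ge1/\sqrt3$ for some index $j$ and sign $\sigma$. Every nonzero vector $x$ of the cone then makes an angle at most $\pi/2-\gamma_0+\gamma$ with $\sigma e_j$. Thus $\sigma x_j\ge\eta|x|$ on the whole cone, and Lemma 2 gives a maneuver without equilibrium. ∎

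### Proof of Theorem 4

*Item i).* First let $P$ be planar and symmetric. Let $Z$ be the set of $z\in\mathbb C$ for which $\tau_z$ never vanishes. It contains all $z$ of large modulus. For $z\in Z$, let $I_z\subset[0,\pi]$ be the set of unsigned angles between $e_1$ and the vectors $\tau_z(u)$. By continuity, $I_z$ is a compact interval.

We claim that $I_z\cap I_\zeta\ne\emptyset$ for distinct $z,\zeta\in Z$. This is clear if $\tau_z(u)$ and $\tau_\zeta(u)$ have the same direction for some $u$. If they never do, the homotopy

$$\tau_z(u)-r\,\tau_\zeta(u),\qquad r\in[0,1],$$

avoids the origin. It joins $\tau_z$ to $u\mapsto(\zeta-z)u$, which has degree one. Then $\tau_z$ meets every ray, so $I_z=[0,\pi]$ and the claim again holds.

The claim gives $\sup_{z\in Z}\min I_z\le\inf_{z\in Z}\max I_z$. Hence some angle $\delta$ belongs to all the intervals (this is Helly's theorem on a line). Put $\xi=\mathrm e^{i\delta}$.

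Consider a maneuver $(a,b)$ and let $z=a+ib$. If $z\notin Z$, it has an equilibrium with zero thrust. Otherwise $\tau_z(u)$ lies in $\mathbb R_+\xi$ or in $\mathbb R_+\bar\xi$ for some $u$. In the first case, use the pair $(u,iu)$. In the second, use the conjugate pair $(\bar u,-i\bar u)$. By symmetry it gives $\tau=\overline{\tau_z(u)}\in\mathbb R_+\xi$.

Now let $P$ be axisymmetric. Equivariance under $x_3\mapsto-x_3$ shows that $P$ maps the unit circle of the plane $x_3=0$ into that plane. Equivariance under $x_2\mapsto-x_2$ shows that this restriction is a symmetric planar law. Orthonormal pairs in the plane are admissible in spatial flight, so the ray found for the restriction trims $P$.

*Item ii).* Take the law (8) with $J=\{1\}$, $\lambda_1=1$, and all other $\lambda_l$ equal to $2$. It is symmetric for $d=2$ and axisymmetric for $d=3$. Suppose that $\mathbb R_+\xi$ trims it. At each of the two maneuvers of Lemma 2, some orientation gives $\tau=s\xi$ with $s\ge0$. The strict inequalities of that lemma exclude $s=0$, and they give $-\xi_1<\eta$ and $\xi_1<\eta$. ∎
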